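# Online Learning of Neural Networks of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many regions of the unit ball $k$ neurons can tell apart when each has margin $\gamma$ and the dimension is unrestricted. The Sauer–Shelah lemma gives the bound $O(k^{\lfloor 1/\gamma^2\rfloor})$. We show that the correct exponent is $s=\lfloor 1/(4\gamma^2)\rfloor$, and we find the leading constant. For fixed $\gamma$, the maximal number of regions is

$$(1+o(1))\cdot \mathsf{TS}(\infty,\gamma_*)\cdot\binom{k}{s},$$

where $\mathsf{TS}(\infty,\gamma_*)$ is the dimension-free totally-separable-packing number at an explicit residual margin $\gamma_*>1/2$.

For every $\gamma\le 1/\sqrt8$, the same expression is the optimal mistake bound for online learning of sign networks of any depth whose first hidden layer has width $k$ and margin $\gamma$. We also prove the following.

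1. At margin $1/(2\sqrt s)$ and for large $k$, the maximal number of regions is exactly $\sum_{i\le s}\binom ki$, as for $k$ hyperplanes in $\mathbb R^s$.
2. As $\gamma\to0$, Hamming balls are extremal on the logarithmic scale, uniformly in $k$.
3. For neurons without bias, the exponent drops to $\lfloor (1-\gamma)^2/(4\gamma^2)\rfloor$.

## 1 Introduction

We study how the width of the first hidden layer governs online learning of neural networks with the sign activation.

The setting is that of Daniely, Mehalel and Mossel [DMM25]. In each round an adversary presents a point of the unit ball $B(\mathbb R^d)$, a deterministic learner guesses its label, and the label is revealed. The labels come from an unknown target network, and every neuron in its first hidden layer has margin $\gamma$ on all the presented points. The learner wants to make few mistakes.

It is shown in [DMM25] that the optimal mistake bound is governed by the *totally-separable-packing number* $\mathsf{TS}(d,\gamma)$, which can be exponential in $d$. Two assumptions that remove the dimension are studied there: a multi-index structure, and a margin in all layers. We consider a third one, namely that the first hidden layer has only $k$ neurons. This leads to the following question.

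> *How many regions can $k$ neurons with margin $\gamma$ create in the unit ball, and how many mistakes do these regions cost?*

We have two reasons for asking it.

1. The lower bound of [DMM25] takes as many first-layer neurons as the packing requires. In a given architecture the width is prescribed, and it is natural to ask how much of the lower bound remains.
2. Without a margin the answer is classical: $k$ hyperplanes cut $\mathbb R^d$ into at most $\sum_{i\le d}\binom ki$ regions, and this is attained (Schläfli; see [Cov65]). A margin $\gamma$ is usually said to act like dimension $1/\gamma^2$. This is correct for shattering. For counting regions, it turns out to be wrong by a factor of four.

### 1.1 Main results

Formal definitions are in Section 3. We write $\mathsf Z(k,\gamma)$ for the largest number of sign vectors that $k$ neurons can produce on a subset of the unit ball on which they all have margin $\gamma$. We write $\mathsf M(k,\gamma)$ for the optimal mistake bound when the first hidden layer has width $k$ and margin $\gamma$. In both, the dimension is arbitrary. Unless stated otherwise, $\gamma\in(0,1]$ is fixed and $k\to\infty$.

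#### 1.1.1 The number of regions

Let $\mathsf{TS}(\infty,\gamma)=\sup_d\mathsf{TS}(d,\gamma)$. Define an integer $s$ and a *residual margin* $\gamma_*\in(1/2,\infty]$ by

$$s=\Big\lfloor\frac1{4\gamma^2}\Big\rfloor,\qquad \frac1{4\gamma^2}=s+\frac1{4\gamma_*^2},$$

and put $\mathsf{TS}(\infty,\infty)=1$.

**Theorem 1.1.** *For every $\gamma\in(0,1]$, the number $\mathsf{TS}(\infty,\gamma_*)$ is finite, and*

$$\mathsf Z(k,\gamma)=(1+o(1))\cdot\mathsf{TS}(\infty,\gamma_*)\cdot\binom ks .$$

The proof is in Section 4. Both the exponent and the leading constant are integer-valued step functions of the margin. The constant equals $1$ exactly when $\gamma_*>1$, that is, when $\lfloor1/\gamma^2\rfloor$ is divisible by $4$.

#### 1.1.2 The optimal mistake bound

Up to lower order terms, a learner needs to pay just one mistake per region.

**Theorem 1.2.** *For every $\gamma\in(0,1]$ we have $\mathsf M(k,\gamma)=\Theta(k^s)$. If $\gamma\le1/\sqrt8$, then for all large $k$,*

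$$\mathsf Z(k,\gamma)\le \mathsf M(k,\gamma)\le \mathsf Z(k,\gamma)+s^2k\log k,$$

*and hence $\mathsf M(k,\gamma)=(1+o(1))\,\mathsf{TS}(\infty,\gamma_*)\binom ks$.*

The proof is in Section 5. The bounds do not depend on the depth, on the widths of later layers, or on the number of labels. For example, at margin $1/3$ the optimal mistake bound is $(1+o(1))k^2$, whereas the Sauer–Shelah lemma allows order $k^9$ regions. For all but countably many $\gamma$, dimension $O(\log k)$ already suffices for these asymptotics (Remark 4.4). For $\gamma>1/\sqrt8$ we determine $\mathsf M(k,\gamma)$ only up to a constant factor.

#### 1.1.3 An exact formula

At the margins where the exponent jumps, Schläfli's formula holds exactly, with $1/(4\gamma^2)$ in the role of the dimension.

**Theorem 1.3.** *For every integer $s\ge1$ there are $\varepsilon>0$ and $k_0$ such that*

$$\mathsf Z(k,\gamma)=\sum_{i=0}^s\binom ki\qquad\text{whenever } k\ge k_0\text{ and } s\le \frac1{4\gamma^2}\le s+\varepsilon .$$

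The proof is in Section 6. Some condition on $k$ is needed, since $\mathsf Z(4,1/2)=16$.

#### 1.1.4 A bound for every width

The next result applies to all $k$ and $\gamma$. Let $h$ be the binary entropy function.

**Theorem 1.4.** *If $k\le1/\gamma^2$, then $\mathsf Z(k,\gamma)=2^k$. Otherwise, let $p\in(0,1/2)$ solve $p(1-p)=1/(4\gamma^2k)$. Then*

$$\sum_{i\le pk}\binom ki\le \mathsf Z(k,\gamma)\le 2^{k\,h(p)} .$$

*In particular, $\log\mathsf Z(k,\gamma)=(1-o(1))\,k\,h(p)$ as $\gamma\to0$, uniformly in $k>1/\gamma^2$.*

The proof is in Section 7. At $k=2/\gamma^2$ the theorem gives about $2^{0.601k}$ regions, while the Sauer–Shelah bound exceeds $2^{k-1}$.

#### 1.1.5 Neurons without bias

At this level of precision, biases matter. Let $\mathsf Z_0(k,\gamma)$ be defined like $\mathsf Z(k,\gamma)$, with all biases equal to zero.

**Theorem 1.5.** *For every $\gamma\in(0,1]$ we have $\mathsf Z_0(k,\gamma)=\Theta\big(k^{\lfloor(1-\gamma)^2/(4\gamma^2)\rfloor}\big)$.*

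The proof is in Section 8. In the language of [LMSS07], the largest number of distinct rows in a sign matrix with $k$ columns and margin complexity at most $\mu$ is $\Theta(k^{\lfloor(\mu-1)^2/4\rfloor})$.

#### 1.1.6 The TS-packing number at large margins

Finally, we determine the leading constant of Theorem 1.1 up to a universal additive term.

**Theorem 1.6.** *Uniformly in $\gamma>1/2$, we have $\mathsf{TS}(\infty,\gamma)=\frac1{2\gamma-1}+O(1)$. At the threshold, $\mathsf{TS}(d,1/2)=2d+1$ for all large $d$.*

The proof is in Section 9. For comparison, [DMM25, Theorem 9.1] gives $d\le\mathsf{TS}(d,1/2)\le3^d$.

### 1.2 Related work

#### 1.2.1 Online learning of neural networks

The closest work is [DMM25]. We take from it the view of the first layer as a partition into regions, the network used in the lower bound, and the plan of running a weighted majority vote [LW94] over simulated neurons. Simulating a learner from a list of its mistake times goes back to [BPS09]. The later work [DAMM26] treats online regression with ReLU networks.

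Our simulated neuron is the passive-aggressive algorithm [CDKSS06] with an option to abstain, in the model of [SZB10, ZC16]. The exponent $s$ alone is a short consequence of the standard analysis of that algorithm (Lemma 5.1), although we have not seen it stated. The leading constant and the exact formula need different arguments.

#### 1.2.2 Counting sign vectors

Classical counts of regions and dichotomies depend on the dimension [Cov65, BV19]. Under a margin assumption, the usual dimension-free estimate combines the Perceptron bound [Nov62] with the Sauer–Shelah lemma [Sau72, She72]. Here the family of sign vectors can have VC dimension $\lfloor1/\gamma^2\rfloor$, so that route cannot give a smaller exponent. A sequential analogue of the growth exponent is known to be integer-valued for general set systems; see [Bha17].

Boolean matrices of bounded factorization norm, a stronger condition than a margin, are studied in [BHT25, GH25]. Like those works, we argue by repeatedly decreasing a norm.

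Several of our tools are adapted from elsewhere. Lemma 4.2 is an energy increment argument of the strong regularity type [AFKS00, LS07]. Section 6 uses Simonovits's progressive induction [Sim68]. In Section 7 we charge the entropy of each revealed bit to a drop in variance. Hanneke and Kontorovich [HK26] use this mechanism to prove generalization bounds for support vector machines.

#### 1.2.3 Related geometric results

Totally separable packings are surveyed in [BL24]. Theorem 1.6 is a totally separable counterpart of Rankin's bounds for spherical codes [Ran55].

## 2 Technical Overview

We rescale so that the empty slab around each hyperplane has width $1$. The points then lie in a ball of squared radius $R=1/(4\gamma^2)$, and we think of $R$ as a budget.

### 2.1 Technical overview: The number of regions

A hyperplane through the center doubles the number of regions at a cost of $1/4$. Spending everything this way gives the VC dimension $\lfloor4R\rfloor$. When $k$ is large it is better to put the center at the edge of every slab. Crossing a slab now costs $1$, but there are $k$ slabs to choose from. We can afford $s=\lfloor R\rfloor$ crossings, and the remainder $R-s$ buys a TS-packing of bounded size. This is the lower bound.

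For the upper bound, we group the points around a bounded number of centers. No center that we use lies deep in a slab, and the displacement of a typical point from its center is almost orthogonal to all the centers. It follows that the points which a given hyperplane separates from their centers essentially fit in one ball of squared radius about $R-1$. Using one ball for all the clusters avoids losing a constant factor. A typical point is separated from its center by at least $s$ hyperplanes, so double counting reduces the budget from $R$ to $R-1$ at a factor of $k/s$.

### 2.2 Technical overview: The mistake bound

A Perceptron-type algorithm that abstains when it is not confident errs only when it is on the far side of the whole slab. Each such mistake yields four times the usual progress. So over $T$ rounds a neuron can be described by $s$ mistake times and $O(1)$ further bits. A vote over these descriptions pays one mistake per region and $O(\log T)$ mistakes per neuron.

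### 2.3 Technical overview: The exact formula

When $R$ is an integer there is no spare budget. If every hyperplane contributes its share of regions, then the center must be near the edge of every slab, and the normals must have almost nonpositive inner products. No point can then cross $s+1$ slabs.

## 3 Definitions and technical background

### 3.1 Notation

Logarithms are in base $2$, $[k]=\{1,\dots,k\}$, and $\binom k{\le m}=\sum_{i\le m}\binom ki$. For a nonempty finite set $Q\subset\mathbb R^d$, let $z(Q)$ be the point of smallest norm in its convex hull.

### 3.2 Neural networks and online learning

A *neuron* is a pair $(w,b)$ with $\|w\|=1$ and $b\in\mathbb R$. It outputs $\operatorname{sign}(\langle w,x\rangle+b)$, and it has *margin* $\gamma$ on a set $S$ if $|\langle w,x\rangle+b|\ge\gamma$ for all $x\in S$. The *region* of $x$ with respect to $k$ neurons is the vector of their outputs on $x$.

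The number $\mathsf{TS}(d,\gamma)$ is the largest size of a set $S\subset B(\mathbb R^d)$ in which every two points are separated by a neuron with margin $\gamma$ on all of $S$.

Fix a finite label set with at least two labels. The number $\mathsf M(k,\gamma)$ is the least $M$ with the following property. In every dimension, some deterministic learner makes at most $M$ mistakes on every sequence in the unit ball that is labeled by a feedforward sign network whose first hidden layer consists of at most $k$ neurons with margin $\gamma$ on the sequence.

We use two facts about the later layers. First, the label of a point depends only on its region. Second, every two-valued function of the region can be computed with one more hidden layer, which has a detector for each region (see the lower bound in [DMM25, Section 5]).

### 3.3 Configurations

**Definition 3.1.** A *$k$-configuration* is a finite set $P$ in a Euclidean space, together with affine functions $f_j(x)=\langle w_j,x\rangle+b_j$ for $j\in[k]$, such that:

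1. $\|w_j\|\le1$, and $f_j(x)\notin(0,1)$ for all $x\in P$ and $j\in[k]$.
2. The *pattern* map $r\colon P\to\{0,1\}^k$, given by $r_j(x)=\mathbf 1[f_j(x)\ge1]$, is injective.

Let $F(k,R)$ be the largest size of a $k$-configuration contained in a ball of squared radius $R$, with $F(k,R)=0$ for $R<0$. Let $F(\infty,R)=\sup_kF(k,R)$.

The function $F$ is nondecreasing in both arguments. Subsets and translates of configurations are configurations. Replacing $f_j$ by $1-f_j$ flips the $j$-th bit of every pattern.

Multiply the points by $1/(2\gamma)$ and let the hyperplane of the $j$-th neuron become $\{f_j=1/2\}$. This turns representatives of distinct regions into a configuration. The operation can be reversed, with a remote hyperplane in place of any constant $f_j$. Therefore

$$\mathsf Z(k,\gamma)=F\Big(k,\frac1{4\gamma^2}\Big),\qquad \mathsf{TS}(\infty,\gamma)=F\Big(\infty,\frac1{4\gamma^2}\Big).\tag{1}$$

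**Lemma 3.2.** *Let $Q$ be a nonempty $k$-configuration with $\|x\|^2\le R$ for all $x\in Q$. Then $|Q|\le F(k,R-\|z(Q)\|^2)$.*

*Proof.* Let $z=z(Q)$. By minimality, $\langle z,x-z\rangle\ge0$ for all $x\in Q$. Hence $\|x-z\|^2\le\|x\|^2-\|z\|^2$. ∎

**Lemma 3.3.**

1. *A configuration with $n\ge1$ points remains a configuration with at most $n-1$ of its functions, each of which separates two of the points.*
2. *$F(k_1+k_2,R_1+R_2)\ge F(k_1,R_1)\,F(k_2,R_2)$.*
3. *If $m$ is an integer with $0\le m\le k/2$ and $m(1-m/k)\le R$, then $F(k,R)\ge\binom k{\le m}$.*

*Proof.* For item 1, add functions one at a time, each separating two points that were not yet separated. Every step increases the number of distinct patterns.

For item 2, take the Cartesian product of two configurations.

For item 3, take the vectors in $\{0,1\}^k$ with at most $m$ ones, and $f_j(x)=x_j$. A vector with $i\le m$ ones has squared distance $i(1-2m/k)+m^2/k\le m(1-m/k)$ from $(m/k,\dots,m/k)$. ∎

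## 4 The number of regions

Theorem 1.1 rests on the following lemma.

**Lemma 4.1.** *For all $R\ge0$ and $\delta\in(0,1)$ there is $m_0$, independent of $k$, with the following property. Let $P$ be a $k$-configuration in a ball of squared radius $R$. Then there are $P'\subset P$ with $|P'|\ge(1-\delta)|P|$ and a map $\rho\colon P'\to\{0,1\}^k$ taking at most $m_0$ values, such that for every $j\in[k]$,*

$$\big|\{x\in P':r_j(x)\ne\rho_j(x)\}\big|\le F(k,R-1+\delta)+F(k,R-2).$$

The vector $\rho(x)$ will be the pattern of a center assigned to $x$. We first construct the centers.

**Lemma 4.2.** *For all $R\ge0$, $\delta\in(0,1)$ and $\eta\in(0,1/2)$ there is $m_0$ with the following property. Let $P$ be a nonempty configuration with $\|x\|^2\le R$ for all $x\in P$. Then there are a set $C$ of at most $m_0$ points, a subset $P'\subset P$ with $|P'|\ge(1-\delta)|P|$, and a map $c\colon P'\to C$, such that every $x\in P'$ satisfies:*

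1. *$|\langle c',x-c(x)\rangle|\le\eta$ for all $c'\in C$.*
2. *$f_j(c(x))\notin(\eta,1-\eta)$ for all $j$.*

*Proof.* Let

$$\kappa(m)=\min_{1\le|C|\le m}\ \frac1{|P|}\sum_{x\in P}\operatorname{dist}(x,C)^2 .$$

Projecting $C$ onto the ball $\{\|x\|^2\le R\}$ increases none of these distances, so the minimum is attained inside that ball. The function $\kappa$ is nonincreasing, with values in $[0,R]$.

Put $\tau=1+\sqrt R$, $\xi=\eta/\tau$ and $\varepsilon=\delta\xi^2$. Define $m_1=1$ and $m_{i+1}=m_i(2m_i+3)$. There is $i\le R/\varepsilon+1$ with

$$\kappa(m_i)-\kappa(m_{i+1})\le\varepsilon.\tag{2}$$

In particular $m_i$ is bounded in terms of $R,\delta,\eta$. Let $C$ be a minimizer for $\kappa(m_i)$ inside the ball, and let $c(x)$ be a point of $C$ nearest to $x$.

For each $c\in C$ we form a set $V_c$ of vectors of norm at most $1$. It contains $\pm c'/\tau$ for all $c'\in C$. If $f_j(c)\in(\eta,1-\eta)$ for some $j$, we choose one such $j$ and also put $\pm w_j$ in $V_c$. The set

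$$C^+=C\cup\{c+\xi v: c\in C,\ v\in V_c\}$$

has at most $m_{i+1}$ points.

Call $x\in P$ *bad* if $\langle v,x-c(x)\rangle\ge\xi$ for some $v\in V_{c(x)}$. For such $x$ and $v$,

$$\|x-c(x)-\xi v\|^2\le\|x-c(x)\|^2-\xi^2 .$$

So passing from $C$ to $C^+$ saves at least $\xi^2$ on every bad point. By (2), the fraction of bad points is at most $\varepsilon/\xi^2=\delta$.

Let $P'$ consist of the other points. Item 1 holds because $\tau\xi=\eta$. Suppose item 2 fails for $x$, and let $j$ be the index chosen for $c(x)$. Since $f_j(x)\notin(0,1)$, we get $|\langle w_j,x-c(x)\rangle|>\eta\ge\xi$, so $x$ is bad. ∎

*Proof of Lemma 4.1.* Center the ball at the origin and apply Lemma 4.2 with $\eta=\delta/40$. Set $\rho_j(x)=0$ if $f_j(c(x))\le\eta$, and $\rho_j(x)=1$ if $f_j(c(x))\ge1-\eta$. Fix $j$, and split the set that we need to bound into

$$Q^+=\{x\in P':\rho_j(x)=0,\ r_j(x)=1\},\qquad Q^-=\{x\in P':\rho_j(x)=1,\ r_j(x)=0\}.$$

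If $Q^+$ is nonempty, write $z^+=z(Q^+)$ as a convex combination $\sum_{x\in Q^+}\lambda_xx$, and put

$$c^+=\sum_x\lambda_x\,c(x),\qquad y^+=z^+-c^+=\sum_x\lambda_x\,(x-c(x)).$$

If $Q^-$ is nonempty, define $z^-,c^-,y^-$ in the same way. By item 1 of Lemma 4.2 and bilinearity,

$$|\langle c^\sigma,y^{\sigma'}\rangle|\le\eta\tag{3}$$

for all signs $\sigma,\sigma'$ for which these vectors are defined. Since $f_j$ is affine,

$$f_j(c^+)\le\eta,\qquad f_j(z^+)\ge1,\qquad f_j(c^-)\ge1-\eta,\qquad f_j(z^-)\le0.\tag{4}$$

By (4) we have $\|y^\pm\|\ge1-\eta$. By (3), $\|z^\pm\|^2\ge(1-\eta)^2-2\eta\ge1-\delta$. Lemma 3.2 now shows that each of $Q^+,Q^-$ has at most $F(k,R-1+\delta)$ points.

It remains to show that if both sets are nonempty, then one of them has at most $F(k,R-2)$ points. Let $u=c^--c^+$ and $v=y^+-y^-$. By (4), $\langle w_j,u\rangle\ge1-2\eta$ and $\langle w_j,v\rangle\ge2-2\eta$. Using (3) twice,

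$$\begin{aligned}(3-4\eta)^2\le\|u+v\|^2&\le\|u\|^2+\|v\|^2+8\eta\\&\le2\big(\|c^+\|^2+\|y^+\|^2+\|c^-\|^2+\|y^-\|^2\big)+8\eta\\&\le2\big(\|z^+\|^2+\|z^-\|^2\big)+16\eta .\end{aligned}$$

Hence $\max\{\|z^+\|^2,\|z^-\|^2\}\ge9/4-10\eta\ge2$, and Lemma 3.2 applies. ∎

The next lemma will start the induction and absorb the loss of $\delta$.

**Lemma 4.3.** *For $\theta\in[0,1)$, the number $F(\infty,\theta)$ is finite, and $F(\infty,\theta+\delta)=F(\infty,\theta)$ for all small enough $\delta>0$.*

*Proof.* Apply Lemma 4.1 with $R=\theta$ and $\delta<1-\theta$. Its right-hand side is zero, so $r=\rho$ on $P'$. As $r$ is injective, $|P|\le m_0/(1-\delta)$. This proves finiteness.

The function $F(\infty,\cdot)$ is therefore nondecreasing and integer-valued on $[0,1)$. So $F(\infty,\theta+\delta)$ has a constant value $n$ for all small $\delta>0$. Take $n$-point configurations in origin-centered balls whose squared radii decrease to $\theta$.

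By Lemma 3.3(1), we may assume that each has at most $n-1$ functions, all of which vanish somewhere in the unit ball. Thus $|b_j|\le1$. After projecting the $w_j$ onto the span of the points, we may assume that everything lies in $\mathbb R^n$. Pass to a subsequence on which the patterns are fixed and the points and functions converge. The conditions $f_j(x)\le0$ and $f_j(x)\ge1$ are closed, so the limit is an $n$-point configuration in a ball of squared radius $\theta$. ∎

*Proof of Theorem 1.1.* By (1) and Lemma 4.3, it suffices to show that for all integers $s\ge0$ and all $\theta\in[0,1)$,

$$F(k,s+\theta)=(1+o(1))\,F(\infty,\theta)\binom ks .\tag{5}$$

Let $n=F(\infty,\theta)$. For large $k$, Lemma 3.3 gives the lower bound:

$$F(k,s+\theta)\ge F(n-1,\theta)\,F(k-n+1,s)\ge n\binom{k-n+1}{s}.$$

We prove the upper bound by induction on $s$, for all $\theta$ together. It is trivial for $s=0$. Let $s\ge1$ and $R=s+\theta$. Choose $\delta>0$ so small that $\theta+\delta<1$ and $F(\infty,\theta+\delta)=n$, and apply Lemma 4.1 to a largest configuration.

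Since $r$ is injective, at most $m_0\binom k{\le s-1}$ points $x\in P'$ have $r(x)$ within Hamming distance $s-1$ of $\rho(x)$. Every other point of $P'$ is counted in Lemma 4.1 for at least $s$ values of $j$. Therefore

$$(1-\delta)F(k,R)\le m_0\binom k{\le s-1}+\frac ks\Big(F(k,R-1+\delta)+F(k,R-2)\Big).$$

By induction, $F(k,R-1+\delta)\le(n+o(1))\binom k{s-1}$. The term $F(k,R-2)$ is $O(k^{s-2})$ if $s\ge2$, and zero if $s=1$. So $\limsup_k F(k,R)/\binom ks\le n/(1-\delta)$. Letting $\delta\to0$ proves (5). ∎

**Remark 4.4.** For all $\gamma$ outside a countable set, some $\gamma'>\gamma$ has the same exponent and leading constant. Take an extremal example for $\gamma'$. By the Johnson–Lindenstrauss lemma [JL84], its $\operatorname{poly}(k)$ points and weight vectors can be mapped to dimension $O(\zeta^{-2}\log k)$ with all inner products, including squared norms, changed by at most $\zeta$. After normalization the margin is at least $(\gamma'-\zeta)/(1+\zeta)$, which exceeds $\gamma$ for small $\zeta$. So for these $\gamma$, the asymptotics of Theorem 1.1 are attained in dimension $O(\log k)$. The lower bound in the next section carries this over to the mistake bound.

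## 5 The optimal mistake bound

In this section we prove Theorem 1.2. We first describe a single neuron economically, and then combine the descriptions.

### 5.1 Simulating a neuron

A *predictor* is a deterministic rule that maps each finite sequence $x_1,\dots,x_t$ to a sign. It receives no labels.

**Lemma 5.1.** *For every $\gamma\in(0,1]$ there is $K_\gamma$ with the following property. For all $d,T\ge1$ there is a family of at most $K_\gamma T^s$ predictors such that, for every $x_1,\dots,x_T\in B(\mathbb R^d)$ and every neuron with margin $\gamma$ on these points, some predictor in the family maps $x_1,\dots,x_t$ to the output of the neuron on $x_t$, for all $t\le T$.*

*Proof.* Since $4\gamma^2(s+1)>1$, we can fix $\eta\in(0,\gamma/2)$ with $(2\gamma-3\eta)^2(s+1)>1$.

Let $(w,b)$ be the neuron and let $y_t$ be its output on $x_t$. Truncating $b$ to $[-2,2]$ preserves the outputs and the margin condition. Choose $\beta$ with $|\beta-b|\le\eta$ from a fixed finite grid. Then $w$ belongs to each of the closed convex sets

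$$H_t=\{u: y_t(\langle u,x_t\rangle+\beta)\ge\gamma-\eta\}.$$

Consider the following algorithm, which knows $\beta$ and starts with $v=0$. In round $t$ it computes $a_t=\langle v,x_t\rangle+\beta$. It abstains if $|a_t|<\gamma-2\eta$, and otherwise predicts $\operatorname{sign}(a_t)$. It then receives $y_t$. After an abstention or a mistake, it replaces $v$ by its projection onto $H_t$.

Since $\|x_t\|\le1$, a projection moves $v$ by at least $\gamma-\eta-y_ta_t$. This is at least $\eta$ after an abstention, and at least $2\gamma-3\eta$ after a mistake. The quantity $\|v-w\|^2$ starts at $1$ and drops by at least the square of each move. So there are at most $\eta^{-2}$ abstentions and at most $s$ mistakes.

A predictor is now specified by a grid point $\beta$, a string of $\lfloor\eta^{-2}\rfloor$ signs, and a set $A\subset[T]$ of size at most $s$. It runs the algorithm and supplies the labels itself. On an abstention it uses the next sign of the string. Otherwise it uses the algorithm's prediction, flipped if $t\in A$. It outputs the label that it supplied, and if the simulation cannot continue it outputs $+1$ from then on.

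There are at most $K_\gamma T^s$ specifications, and one of them reproduces $y_1,\dots,y_T$. ∎

The lemma also shows that the growth function of halfspaces with margin $\gamma$ on $T$ points is $\Theta(T^s)$. For the lower bound when $s\ge1$, take the points $e_1,\dots,e_T$ and the neurons $(\mathbf 1_A/\sqrt s,\,-1/(2\sqrt s))$ with $|A|=s$.

### 5.2 The learner

Fix $T$, and let $N\le K_\gamma T^s$ be the number of predictors in Lemma 5.1. An *expert* is a set of at most $k$ predictors. The set $\mathcal E$ of experts satisfies

$$\log|\mathcal E|\le\min\big\{N,\ k\log\big(e(1+N/k)\big)\big\},\tag{6}$$

because $\binom N{\le k}\le\binom{N+k}k$.

The learner stores only the examples $(x_1,y_1),\dots,(x_{t-1},y_{t-1})$ on which it erred. Every expert starts with weight $1$. On a new instance $x$, the learner acts as follows.

1. Each expert applies its predictors to $x_1,\dots,x_{t-1},x$. We call the resulting vector its *signature* for $x$.
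2. If the expert gave the same signature to a stored example, it votes for the label of the earliest such example. Otherwise it abstains.
3. The learner predicts a label with the largest total weight of votes.
4. If the prediction is wrong, the example is stored, experts that voted wrongly get weight $0$, and the weights of abstaining experts are halved.

**Lemma 5.2.** *If $T>\mathsf Z(k,\gamma)+\log|\mathcal E|$, then the learner makes fewer than $T$ mistakes.*

*Proof.* Suppose it makes $T$ mistakes, on $x_1,\dots,x_T$. In each of these rounds the correct label gets at most half of the voting weight. So the total weight is at least halved each time, and ends at most $|\mathcal E|2^{-T}$.

By Lemma 5.1, some expert consists of predictors that reproduce the first-layer neurons of the target on $x_1,\dots,x_T$. It gives two of these points the same signature exactly when they lie in the same region. In the mistake rounds it therefore never votes wrongly, and it abstains at most once per region. Its final weight is at least $2^{-\mathsf Z(k,\gamma)}$. Hence $T\le\mathsf Z(k,\gamma)+\log|\mathcal E|$. ∎

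*Proof of Theorem 1.2.* Write $Z=\mathsf Z(k,\gamma)$. For the lower bound, the adversary presents one point from each of $Z$ regions and contradicts every prediction, using two labels. The resulting labeling is realized by a network with the given first layer. So $\mathsf M(k,\gamma)\ge Z$.

For the upper bound we use $Z=\Theta(k^s)$ and (6) to choose $T$ in Lemma 5.2.

- If $s=0$, take $T=Z+\lfloor K_\gamma\rfloor+1$.
- If $s=1$, take $T=Ak$ for an integer constant $A$. Then $\log|\mathcal E|\le k\log(e(1+K_\gamma A))$, so the condition holds when $A$ is large.
- If $s\ge2$, which is the case $\gamma\le1/\sqrt8$, take $T=Z+\lceil s^2k\log k\rceil$. Then $N=O(k^{s^2})$ and $\log|\mathcal E|\le(s^2-1)k\log k+O(k)$, so the condition holds for large $k$.

In the last case $k\log k=o(k^s)$, so the asymptotic formula follows from Theorem 1.1. ∎

## 6 An exact formula

In this section we prove Theorem 1.3. Fix $s\ge1$. Choose $\varepsilon\in(0,1/2)$ so small that $\alpha=\sqrt{2\varepsilon}$ satisfies

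$$(s+1)(1-\alpha)^2>(s+\varepsilon)(1+3s\sqrt\alpha),\tag{7}$$

and let $R=s+\varepsilon$. As in [DMM25], two points are *$j$-neighbors* if their patterns differ in coordinate $j$ only. For a fixed $j$, the pairs of $j$-neighbors are disjoint.

**Lemma 6.1.** *Let $k$ be large enough, and let $P$ be a $k$-configuration with $\|x\|^2\le R$ for all $x\in P$. Suppose that $|P|\ge\binom ks$, and that for every $j$ there are at least $\binom{k-1}{s-1}$ pairs of $j$-neighbors. Then $|P|\le\binom k{\le s}$.*

*Proof.* By (5), $F(k,s-\varepsilon)=o(k^s)$ and $F(k,s-1-\varepsilon)=o(k^{s-1})$, the latter being zero when $s=1$. By Lemma 3.2, for large $k$ every $Q\subset P$ satisfies

$$|Q|\ge\tfrac12\tbinom ks\ \Longrightarrow\ \|z(Q)\|\le\alpha,\tag{8}$$

$$|Q|\ge\tfrac12\tbinom{k-1}{s-1}\ \Longrightarrow\ \|z(Q)\|^2\le1+\alpha^2.\tag{9}$$

Flip functions so that, for each $j$, at least half of the points have $r_j=0$.

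*The biases are small.* Apply (8) to $Q=\{r_j=0\}$. Since $f_j(z(Q))\le0$, we get $b_j\le\alpha$. Next apply (9) to $Q=\{r_j=1\}$, which contains one point of each pair of $j$-neighbors. Since $f_j(z(Q))\ge1$ and $\|z(Q)\|\le1+\alpha$, we get $b_j\ge-\alpha$. Thus

$$r_j(x)=0\ \Longrightarrow\ \langle w_j,x\rangle\le\alpha,\qquad r_j(x)=1\ \Longrightarrow\ \langle w_j,x\rangle\ge1-\alpha.\tag{10}$$

*The normals have almost nonpositive inner products.* Let $i\ne j$. Each pair of $j$-neighbors contains a point with $r_i\ne r_j$. So one of the sets $\{r_i=0,r_j=1\}$ and $\{r_i=1,r_j=0\}$ has at least $\frac12\binom{k-1}{s-1}$ points. The two cases are handled in the same way, so suppose it is the first set, and let $z$ be the smallest point of its convex hull. By (9) and (10),

$$\|z-w_j\|^2\le1+\alpha^2-2(1-\alpha)+1\le3\alpha .$$

Using (10) again, $\langle w_i,w_j\rangle\le\langle w_i,z\rangle+\sqrt{3\alpha}\le3\sqrt\alpha$.

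*No pattern has $s+1$ ones.* Suppose that $r_j(x)=1$ for all $j$ in a set $J$ of size $s+1$. Then

$$(s+1)^2(1-\alpha)^2\le\Big\langle\sum_{j\in J}w_j,\,x\Big\rangle^2\le(s+1)(1+3s\sqrt\alpha)(s+\varepsilon),$$

which contradicts (7). The lemma follows because $r$ is injective. ∎

*Proof of Theorem 1.3.* Lemma 3.3(3) gives $F(k,s)\ge\binom k{\le s}$ for $k\ge2s$. By monotonicity, it suffices to show that the nonnegative integer $\Delta(k)=F(k,R)-\binom k{\le s}$ vanishes for all large $k$.

Let $k$ be large, suppose that $\Delta(k)\ge\Delta(k-1)$, and let $P$ attain $F(k,R)$. Deleting $f_j$ and one point from each pair of $j$-neighbors leaves a $(k-1)$-configuration. So the number of these pairs is at least

$$F(k,R)-F(k-1,R)\ge\binom k{\le s}-\binom{k-1}{\le s}\ge\binom{k-1}{s-1}.$$

Lemma 6.1 gives $\Delta(k)=0$. Hence, for every large $k$, either $\Delta(k)<\Delta(k-1)$ or $\Delta(k)=0$. Such a sequence of nonnegative integers reaches zero and stays there. ∎

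## 7 A bound for every width

*Proof of Theorem 1.4.* Let $R=1/(4\gamma^2)$. The cube $\{0,1\}^k$ lies in a ball of squared radius $k/4$, which settles the case $k\le1/\gamma^2$. Otherwise $kp(1-p)=R$, and the lower bound is Lemma 3.3(3) with $m=\lfloor pk\rfloor$.

For the upper bound, let $X$ be a uniformly random point of a $k$-configuration $P$ with $\|x\|^2\le R$ on $P$. Define

$$X_j=\mathbb E[X\mid r_1(X),\dots,r_j(X)],\qquad q_j=\Pr[r_j(X)=1\mid r_1(X),\dots,r_{j-1}(X)].$$

Condition on the first $j-1$ bits, and suppose that $0<q_j<1$. Then $X_j$ takes two values, one with $f_j\le0$ and one with $f_j\ge1$. They are at distance at least $1$, so the conditional expectation of $\|X_j-X_{j-1}\|^2$ is at least $q_j(1-q_j)$. Martingale increments are orthogonal, and therefore

$$\sum_{j=1}^k\mathbb E[q_j(1-q_j)]\le\mathbb E\|X\|^2\le R .$$

Define $\varphi$ on $[0,1/4]$ by $\varphi(q(1-q))=h(q)$. The Taylor series of $h$ at $1/2$ gives

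$$\varphi(v)=1-\frac1{\ln2}\sum_{n\ge1}\frac{(1-4v)^n}{2n(2n-1)},$$

so $\varphi$ is increasing and concave. By the chain rule for entropy and Jensen's inequality,

$$\log|P|=\sum_{j=1}^k\mathbb E[h(q_j)]\le k\,\varphi(R/k)=k\,h(p).$$

For the last claim, note that $m=\lfloor pk\rfloor\ge R-1\to\infty$. We use the standard estimate $\binom km\ge2^{kh(m/k)}/\sqrt{8m}$. Concavity of $h$ gives $h(m/k)\ge\frac m{pk}h(p)$ and $kh(p)\ge2m$. Together these yield $\log\binom km\ge(1-o(1))\,kh(p)$, uniformly in $k$. ∎

## 8 Neurons without bias

Without biases, part of the radius has to be spent on simulating them. Lemma 4.2 finds the direction that is used for this purpose.

*Proof of Theorem 1.5.* Let $R=1/(4\gamma^2)$. The claimed exponent is $s_0=\lfloor(\sqrt R-1/2)^2\rfloor$.

For the lower bound we may assume $s_0\ge1$. Let $a^2=\sqrt{s_0}/2$. For $A\subset[k]$ of size $s_0$ and $j\in[k]$, define the unit vectors

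$$x_A=\frac{(\mathbf 1_A,\ a)}{\sqrt{s_0+a^2}},\qquad w_j=\frac{(2e_j,\ -1/a)}{\sqrt{4+1/a^2}} .$$

Then $\langle w_j,x_A\rangle=\pm1/(2\sqrt{s_0}+1)$, with a plus sign exactly when $j\in A$. This margin is at least $\gamma$, so $\mathsf Z_0(k,\gamma)\ge\binom k{s_0}$.

For the upper bound, rescaling gives a $k$-configuration $P$ of size $\mathsf Z_0(k,\gamma)$, with $\|x\|^2\le R$ on $P$ and $f_j(x)=\langle w_j,x\rangle+1/2$. Apply Lemma 4.2 with $\delta=1/2$ and a small $\eta<1/6$. Its most popular center $c$ is assigned to a set $Q$ of at least $|P|/(2m_0)$ points. We have $|\langle c,x-c\rangle|\le\eta$ on $Q$, and $|\langle w_j,c\rangle|\ge1/2-\eta$ for all $j$. In particular $\ell=\|c\|\ge1/2-\eta>1/3$.

Let a prime denote orthogonal projection onto $c^\perp$. For $x\in Q$, the component of $x-c$ along $c$ has length at most $\eta/\ell\le3\eta$. Hence

$$\|x'\|^2\le R+2\eta-\ell^2,\qquad \|w_j'\|^2\le1-\frac{(1/2-\eta)^2}{\ell^2},\qquad |f_j(x)-f_j(c)-\langle w_j',x'\rangle|\le3\eta .$$

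Define $g_j(x')=(\langle w_j',x'\rangle+f_j(c)-3\eta)/(1-6\eta)$. Then $g_j(x')\le0$ when $r_j(x)=0$, and $g_j(x')\ge1$ when $r_j(x)=1$. If all $w_j'$ vanish, then $|Q|=1$. Otherwise, rescale the projected points so that the largest gradient of the $g_j$ has norm $1$. We obtain a $k$-configuration of size $|Q|$ in a ball of squared radius at most

$$\frac{(R+2\eta-\ell^2)\big(1-(1/2-\eta)^2/\ell^2\big)}{(1-6\eta)^2}\le\frac{\big(\sqrt{R+2\eta}-1/2+\eta\big)^2}{(1-6\eta)^2},$$

by the inequality of arithmetic and geometric means. For $\eta$ small enough in terms of $\gamma$, the right-hand side is a constant smaller than $s_0+1$. So $|Q|=O(k^{s_0})$ by (5), and the same bound holds for $|P|$. ∎

## 9 The TS-packing number at large margins

Theorem 1.6 follows from the fact that in a large packing with margin at least $1/2$, a hyperplane can cut off only one point. Call $x\in P$ *exposed* if $x\neq0$ and $x$ has distance at least $1$ from the convex hull of $P\setminus\{x\}$. Let $K=2F(\infty,63/64)$, which is finite by Lemma 4.3.

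**Lemma 9.1.** *If a configuration $P$ in the unit ball has more than $K$ points, then all but at most one of its points are exposed.*

*Proof.* Flip functions so that each set $\{r_j=0\}$ contains at least half of $P$. By Lemma 3.2, the convex hull of this set has a point of norm less than $1/8$. So $b_j\le1/8$, and $\langle w_j,x\rangle\ge7/8$ whenever $r_j(x)=1$.

By Lemma 3.2 again, the set $\{r_j=1\}$ has at most $F(\infty,15/64)$ points. This number is $1$, since points of a configuration are at distance at least $1$ and $15/64<1/4$. Hence every point with a nonzero pattern is exposed. ∎

*Proof of Theorem 1.6.* For $n\ge2$, the vertices of a regular simplex with $n$ vertices on the unit sphere have pairwise inner products $-1/(n-1)$. Each is separated from the others with margin $\frac12+\frac1{2(n-1)}$. So $\mathsf{TS}(\infty,\gamma)\ge1+\lfloor1/(2\gamma-1)\rfloor$ for $\gamma>1/2$. The points $0,\pm e_1,\dots,\pm e_d$ and the hyperplanes $x_i=\pm1/2$ show that $\mathsf{TS}(d,1/2)\ge2d+1$.

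For the upper bounds, let $\gamma\ge1/2$ and let $P\subset\mathbb R^d$ be a configuration of $n>K$ points in a ball of radius $1/(2\gamma)$. Move the center of its smallest enclosing ball to the origin. Then $0$ is a convex combination $\sum_{x\in P}\lambda_xx$.

Suppose that $\gamma>1/2$. By Lemma 9.1, some exposed $x$ has $\lambda_x\le1/(n-1)$. The point $-\lambda_xx/(1-\lambda_x)$ lies in the convex hull of $P\setminus\{x\}$, so

$$1\le\frac{\|x\|}{1-\lambda_x}\le\frac1{2\gamma}\cdot\frac{n-1}{n-2}.$$

Thus $\mathsf{TS}(\infty,\gamma)\le\max\{K,\ 2+1/(2\gamma-1)\}$.

Now suppose that $\gamma=1/2$. Let $D\subset P$ be a minimal set with $0$ in its convex hull. It has $t+1$ points spanning a subspace of dimension $t$, and $0$ is a strictly positive combination of them.

Let $x\notin D$ be exposed. Since $\|x\|\le1$, we must have $\|x\|=1$, and $0$ is the point of the convex hull of $P\setminus\{x\}$ nearest to $x$. So $\langle x,y\rangle\le0$ for all other $y\in P$, which forces $x$ to be orthogonal to $D$.

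A space of dimension $m$ contains at most $2m$ unit vectors with pairwise nonpositive inner products [Ran55]. So there are at most $2(d-t)$ exposed points outside $D$. If $t\ge1$, then $n\le2(d-t)+(t+1)+1\le2d+1$. If $t=0$, then $D=\{0\}$ accounts for the one point that is not exposed, and again $n\le2d+1$. Hence $\mathsf{TS}(d,1/2)\le\max\{K,2d+1\}$. ∎

## 10 Open questions and future work

### 10.1 Open questions

**The linear regime.** For $1/\sqrt8<\gamma\le1/2$, both $\mathsf M(k,\gamma)$ and $\mathsf Z(k,\gamma)$ are linear in $k$. Does their ratio tend to $1$?

**The onset of the asymptotics.** Lemma 4.2 produces very large constants, so our proofs of Theorems 1.1–1.3 need $k$ to be very large. Does the exact formula hold already for $k\ge\operatorname{poly}(s)$?

### 10.2 Future work

**Intermediate dimensions.** In dimension $d$ there are $O(k^d)$ regions, and Remark 4.4 describes what happens from dimension $O(\log k)$ on. It would be interesting to determine the count as a function of $d$, $k$ and $\gamma$ together.

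**Efficient learning.** Our learner may maintain exponentially many experts. Can the optimal leading constant be attained in time polynomial in $k$ and $d$, for fixed $\gamma$?
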